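# Sharp Quantile Bounds for Interval Data via a Median of Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** Beresteanu and Sasaki characterize the identification sets of quantiles and of quantile regression parameters for an outcome known only to lie in a random interval $[a,b]$. This paper derives both characterizations from one elementary property of the selection $\operatorname{med}(a,z,b)$. A constant $z$ gives the quantile theorem in two lines, with endpoints and unbounded intervals included. Sliding $z$ continuously gives the regression theorem on the original probability space, and repairs a step in the original proof. The second argument uses the absence of atoms given the covariates. This property follows from the regression model and is shown to be necessary.

**Keywords:** Interval Data, Measurable Selections, Quantile Regression, Sharp Bounds.

**JEL Code:** C21.

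## 1 Introduction

Surveys often record a bracket that contains the outcome instead of the outcome itself. The ends of the bracket immediately give bounds on its quantiles. The substantive question is sharpness: is every value within the bounds generated by some outcome compatible with the data?

The main result of Beresteanu and Sasaki (2017, henceforth BS) answers this question for quantiles (BS Theorems 2.1 and 2.2) and for quantile regression parameters (BS Theorems 3.3 and 3.4). Each of their sharpness proofs has three parts. For interior values, they split the sample space into three events and modify an auxiliary selection. They then treat the two boundaries separately, under finiteness assumptions.

This paper replaces these constructions with one formula, the median of the two endpoints and a free variable $z$. The median lies at or below a threshold exactly when one of the endpoints does, and $z$ decides which endpoint. Its distribution can therefore be read off directly. No auxiliary selection, boundary case, finiteness assumption or theorem on random sets is needed.

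Section 2 treats quantiles. Section 3.1 carries the result over to conditional quantiles, and Section 3.2 treats regression parameters. One point about hypotheses should be made at the outset. BS formulate the regression model as an exact equation at every rank, but do not repeat it among the hypotheses of their Theorem 3.4. With the model maintained, I prove that theorem as stated. Without the model, it is false on some probability spaces. Appendix A shows that the proof below covers every space on which it is true.

**Literature:** The outer bounds are the familiar ones for parameters that respect stochastic dominance; see Manski (2003), Chandrasekhar, Chernozhukov, Molinari and Schrimpf (2012), and Molinari (2020). The closest sharpness proof is that of BS, from whom I take the idea of setting the outcome equal to the candidate quantile whenever possible. Using the nearest endpoint otherwise makes the whole distribution function explicit. The way quantiles pass through censoring is also the basis of Powell (1984).

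Khan, Ponomareva and Tamer (2011) obtain sharp sets for censored median regression. General routes to sharpness through random set theory are developed by Beresteanu, Molchanov and Molinari (2011), Chesher and Rosen (2017), and Fankhauser and Peled (2026).

A standard device in this literature is to choose between the two endpoints with an independent coin. That argument is short too, but it needs finite endpoints and in general enlarges the probability space, so it does not produce a selection in the sense of BS. The threshold in Section 3.2 adapts the device to avoid both requirements. Cutting out an event of prescribed conditional probability is a conditional form of Sierpiński's theorem. Delbaen (2020) proves such a result by exhaustion. His paper also contains a continuity argument like the one in Section 3.2, and the dyadic construction used in Appendix A. None of these results is assumed below.

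**Notations and definitions:** Fix a complete probability space $(\Omega,\Im,\mathbf P)$. A random closed set $Y\subset\mathbb R$ is a closed-valued map such that $\{Y\cap K\ne\emptyset\}\in\Im$ for all compact $K$. Write $Sel(Y)$ for the set of real random variables that belong to $Y$ a.s. For non-empty $Y$, put
$$a=\inf Y\in[-\infty,\infty),\qquad b=\sup Y\in(-\infty,\infty].$$
Because $Y$ is closed, for every real $s$,
$$\{a\le s\}=\{Y\cap(-\infty,s]\neq\emptyset\},\qquad \{b\le s\}=\{Y\subset(-\infty,s]\}.\tag{1.1}$$
Thus $a$ and $b$ are measurable, and their distribution functions are the cumulative capacity and containment functionals of BS.

For a possibly infinite random variable $z$ and $\tau\in(0,1)$, let $F_z(s)=\mathbf P(z\le s)$ and $q_z(\tau)=\inf\{s\in\mathbb R:F_z(s)\ge\tau\}$, with $\inf\emptyset=\infty$. By right continuity,
$$q_z(\tau)\le s\iff F_z(s)\ge\tau\qquad(s\in\mathbb R).\tag{1.2}$$

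## 2 Quantiles of Random Intervals

**Assumption 2.1 (Data).** *The researcher observes a random closed set $Y$ that a.s. contains a latent real random variable $y^*$.*

After a change on a null set, $Y$ is non-empty everywhere. The identification set for $q_{y^*}(\tau)$ is
$$\Theta_0^Y(\tau)=\{q_y(\tau):y\in Sel(Y)\}.$$

**Theorem 2.1 (Partial Identification).** *Under Assumption 2.1, $\Theta_0^Y(\tau)\subset[q_a(\tau),q_b(\tau)]\cap\mathbb R$ for all $\tau\in(0,1)$.*

**Proof.** A selection $y$ is real valued, so its quantiles are finite. It satisfies $a\le y\le b$ a.s., so $F_b\le F_y\le F_a$. ∎

Now let $Y$ be interval valued. For any real random variable $z$, define
$$m(z)=\operatorname{med}(a,z,b)=\max\{a,\min\{z,b\}\}.$$
This variable is measurable, finite and between $a$ and $b$. Hence it is a selection of $Y$. Since $a\le b$, at every sample point and for every real $s$,
$$m(z)\le s\iff\begin{cases}a\le s&\text{if } z\le s,\\ b\le s&\text{if } z>s.\end{cases}\tag{2.1}$$

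**Theorem 2.2 (Sharpness).** *Under Assumption 2.1, if $Y$ is interval valued, then $\Theta_0^Y(\tau)=[q_a(\tau),q_b(\tau)]\cap\mathbb R$ for all $\tau\in(0,1)$.*

**Proof.** Take a real $t\in[q_a(\tau),q_b(\tau)]$ and let $y=m(t)$. By (2.1) and (1.2),
$$F_y(t)=F_a(t)\ge\tau\qquad\text{and}\qquad F_y(s)=F_b(s)<\tau\quad\text{for all } s<t.$$
Hence $q_y(\tau)=t$. ∎

This contains all three claims of BS Theorem 2.2. The open interval is always attained. If $a$ is a.s. finite, then $q_a(\tau)$ is finite and so is attained, and likewise for $b$. The conclusion is slightly stronger than theirs, because a finite bound is attained even if the corresponding endpoint is infinite with positive probability, as with top coding.

## 3 Models with Covariates

**Assumption 3.1 (Data with Covariates).** *Assumption 2.1 holds, and a random vector $x\in\mathbb R^p$ is observed together with $Y$.*

All the variables used below take values in Polish spaces, so they have regular conditional distributions given $x$.

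### 3.1 Conditional Quantiles

A statement about a single covariate value $\xi$ needs a convention on versions when $\mathbf P(x=\xi)=0$. Fix a regular conditional distribution $\mathbf P_\xi$ of $(a,b)$ given $x=\xi$, carried by $\{a\le b,\ a<\infty,\ b>-\infty\}$. For a selection $y$, use those versions of the conditional distribution of $(a,b,y)$ that have marginal $\mathbf P_\xi$ and are carried by $\{a\le y\le b\}$. Every version has these properties for almost all $\xi$. Let $\Theta_0^{Y|x}(\tau|\xi)$ be the set of resulting conditional quantiles $q_{y|x}(\tau|\xi)$.

**Corollary 3.1 (Partial Identification and Sharpness).** *Under Assumption 3.1, for all $\xi$ and all $\tau\in(0,1)$,*
$$\Theta_0^{Y|x}(\tau|\xi)\subset[q_{a|x}(\tau|\xi),q_{b|x}(\tau|\xi)]\cap\mathbb R,$$
*with equality if $Y$ is interval valued.*

**Proof.** Repeat the two preceding proofs with probabilities conditional on $x=\xi$. The selection $m(t)$ is a Borel function of $(a,b)$, so its conditional distribution can be computed from $\mathbf P_\xi$. ∎

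This gives BS Corollaries 3.1 and 3.2. The same computation shows that any real Borel function $g$ lying between the bounds is attained at all $\xi$ simultaneously, by the single selection $m(g(x))$.

### 3.2 Parametric Quantile Regression

Let $q(\cdot,\theta)$, $\theta\in\Theta$, be real Borel functions. In the regression model of BS, the parameters $\theta(\tau)$ of the latent outcome are defined by
$$F_{y^*|x}\big(q(x,\theta(\tau))\mid x\big)=\tau\quad\text{a.s., for each }\tau\in(0,1).\tag{3.1}$$
The identification set at rank $\tau$ is
$$\Theta_0(\tau)=\big\{\theta\in\Theta:\ \mathbf P(y\le q(x,\theta)\mid x)=\tau\text{ a.s. for some }y\in Sel(Y)\big\}.$$
By (1.1), the conditional moment inequalities of BS define the set
$$\Theta_I(\tau)=\big\{\theta\in\Theta:\ \mathbf P(b\le q(x,\theta)\mid x)\le\tau\le\mathbf P(a\le q(x,\theta)\mid x)\text{ a.s.}\big\}.\tag{3.2}$$

**Theorem 3.2 (Partial Identification).** *Under Assumption 3.1, $\Theta_0(\tau)\subset\Theta_I(\tau)$ for all $\tau\in(0,1)$.*

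**Proof.** For $y\in Sel(Y)$ and $t=q(x,\theta)$, take conditional expectations in $1[b\le t]\le1[y\le t]\le1[a\le t]$. ∎

The reverse inclusion uses only the following consequence of the model.

**Condition 1 (No Atoms).** *There is a real random variable $u$ on $\Omega$ whose conditional distribution function given $x$ is a.s. continuous.*

Under (3.1), one can take $u=y^*$. Indeed, outside one null set, the monotone function $F_{y^*|x}(\cdot\mid x)$ takes every rational value in $(0,1)$, so it has no jumps. No independence between $u$ and $(x,Y)$ is required.

**Theorem 3.3 (Sharpness).** *Let Assumption 3.1 hold and let $Y$ be interval valued. Under the model (3.1), or more generally under Condition 1, $\Theta_0(\tau)=\Theta_I(\tau)$ for all $\tau\in(0,1)$.*

**Proof.** After a strictly increasing continuous transformation, assume $0<u<1$. Take $\theta\in\Theta_I(\tau)$ and write $t=q(x,\theta)$. For $r\in[0,1]$, (2.1) shows that the event $\{m(t+u-r)\le t\}$ has conditional probability
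$$G(r,x)=\mathbf P(b\le t\mid x)+\mathbf P(a\le t<b,\ u\le r\mid x).$$
Compute the right side from one regular conditional distribution of $(a,b,u)$ given $x$.

For $\xi$ outside a Borel null set, $G(\cdot,\xi)$ is nondecreasing, is continuous by Condition 1, and satisfies $G(0,\xi)\le\tau\le G(1,\xi)$ by (3.2). So $G(r,\xi)=\tau$ has a smallest solution $r(\xi)\in[0,1]$. This is a Borel function of $\xi$, since $r(\xi)\le c$ if and only if $G(c,\xi)\ge\tau$, for $c\in[0,1]$. Set $r(\xi)=0$ on the null set. The selection $y=m(t+u-r(x))$ then satisfies
$$\mathbf P(y\le t\mid x)=G(r(x),x)=\tau\quad\text{a.s.}\qquad∎$$

BS Theorem 3.4 places $\theta$ in $\Theta_0(\tau)$ in three cases:

1. Both inequalities in (3.2) are a.s. strict.
2. The right inequality is a.s. an equality, and $a$ is a.s. finite.
3. The left inequality is a.s. an equality, and $b$ is a.s. finite.

Theorem 3.3 covers all three. Cases 2 and 3 also hold without Condition 1, by the definition of $\Theta_0(\tau)$ with $y=a$ or $y=b$. In addition, Theorem 3.3 covers parameters for which an inequality binds at some covariate values and is strict at others. These fall outside the three cases, but are needed for the equality $\Theta_0(\tau)=\Theta_I(\tau)$ that BS go on to use.

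The proof also corrects the treatment of case 1. There BS use a selection $\tilde y$ that equals $t$ whenever $t\in Y$. For such a selection,
$$\mathbf P(\tilde y\le t\mid x)=\mathbf P(a\le t\mid x)>\tau.$$
So $t$ is a conditional quantile of $\tilde y$ in the sense of Section 3.1, but the equation defining $\Theta_0(\tau)$ fails. The threshold $r(x)$ removes exactly the excess probability.

Assumption 3.1 alone cannot give case 1. Let $\Omega=[0,1]$ with Lebesgue measure, and take $x(\omega)=\omega$, $Y=[0,1]$, $y^*=0$ and $q(x,\theta)=\theta$. Both inequalities are strict at $\theta=1/2$. Yet every event has conditional probability $0$ or $1$ given $x$, so $\Theta_0(\tau)$ is empty.

This obstruction concerns only the probability space. The product $\Omega\times(0,1)$, with Lebesgue measure on the second factor, always satisfies Condition 1 and leaves the distribution of the data unchanged. Hence, if the identification set is defined through all joint distributions compatible with the data, Theorem 3.3 shows that (3.2) is sharp for interval data with no further condition.

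## 4 Summary

Both sharpness theorems of BS follow from property (2.1) of the median of three numbers. The selection $\operatorname{med}(a,t,b)$ attains any admissible quantile $t$. The selection $\operatorname{med}(a,\,q(x,\theta)+u-r(x),\,b)$ attains any admissible regression parameter $\theta$, where $r(x)$ is supplied by the intermediate value theorem. Interior values, boundary values and unbounded intervals are handled together.

## Appendix

### A Necessity of Condition 1

This appendix is not used in the proofs above. It shows that case 1 of BS Theorem 3.4 can hold for all random intervals on a given space only if Condition 1 holds there. The bisection follows Delbaen (2020, Lemma 3).

**Proposition A.1 (Necessity).** *Fix $(\Omega,\Im,\mathbf P)$, $x$ and $t=q(x,\theta)$. Suppose that, for every random compact interval $[a,b]$ and every $\tau\in(0,1)$ with*
$$\mathbf P(b\le t\mid x)<\tau<\mathbf P(a\le t\mid x)\quad\text{a.s.},$$
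*some selection $y$ satisfies $\mathbf P(y\le t\mid x)=\tau$ a.s. Then Condition 1 holds.*

**Proof.** I construct increasing events $A_r$, indexed by the dyadic $r\in[0,1]$, with $\mathbf P(A_r\mid x)=r$ a.s. Start with $A_0=\emptyset$ and $A_1=\Omega$. Given $A_r\subset A_s$ for neighboring dyadics $r<s$ of the same level, put
$$a=t+1-1_{A_s},\qquad b=t+1-1_{A_r},\qquad\tau=(r+s)/2.$$
Then $a\le b$, $\{b\le t\}=A_r$ and $\{a\le t\}=A_s$. The hypothesis provides a selection $y$, which after a change on a null set lies in $[a,b]$ everywhere. The event $A_\tau=\{y\le t\}$ lies between $A_r$ and $A_s$ and has conditional probability $\tau$. This completes the induction.

Let $u(\omega)=\inf\{r:\omega\in A_r\}$. For $c\in[0,1)$ and dyadic $r\le c<s$, we have $A_r\subset\{u\le c\}\subset A_s$. Hence $\mathbf P(u\le c\mid x)=c$ a.s., so $u$ is uniformly distributed given $x$. ∎
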